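\documentclass{amsart}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{conj}{Conjecture}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\Ex{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\Xn{\mathcal X_n}
\newcommand\Dn{\mathcal D_n}
\newcommand\tr{\operatorname{Tr}}
\newcommand\diag{\operatorname{diag}}
\newcommand\tn[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title[Eigenvalue rigidity for random geometric graphs]{The eigenvalues of a moderately sparse random geometric graph on the torus are rigid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take a random geometric graph on $n$ uniform points of the $d$-dimensional torus, $d\ge2$, whose mean degree $a$ lies between $C\log n$ and $\sqrt n$. We prove that, with high probability, every eigenvalue of the simple random walk is within $O((\log n/a)^{\theta})$ of an explicit deterministic location, where $\theta=\min\{2/3,(d+1)/(2d)\}$. The exponent is optimal for these locations. When $d=2$, the same bound holds for the distance to the eigenvalues of the grid. On the cube we locate all but $o(n)$ extreme eigenvalues. For the Wasserstein distance $W_1$, where Rai obtained $O(a^{-1/4})$ with high probability, we prove that $O(a^{-(d+1)/(2d)})$ holds for any two $n$-point sets.
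\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega$ be the cube $[0,1]^d$ or the torus $\R^d/\Z^d$, with the Euclidean distance, and let $0<r\le1/10$. A set $S\subset\Omega$ of $n\ge2$ points spans a graph $G(S;r)$, whose edges are the pairs of distinct points at distance at most $r$. Let $P(S)$ be the transition matrix of the simple random walk on it, with a zero row at each isolated vertex. This matrix is similar to a symmetric one. We denote its eigenvalues by $\lambda_1(S)\ge\dots\ge\lambda_n(S)$ and their empirical measure by $\mu(S)$.

Two sets are of particular interest: a sample $\Xn$ of $n$ independent uniform points and, when $n=N^d$, the grid $\Dn=\{0,1/N,\dots,1-1/N\}^d$. The degree parameter is $a:=n\pi_dr^d$, where $\pi_d$ is the volume of the unit ball. The \textbf{Wasserstein distances} between the empirical measures of two decreasing lists $(x_k)$, $(y_k)$ of length $n$ are
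\[
W_p=\Bigl(\frac1n\sum_k|x_k-y_k|^p\Bigr)^{1/p},\qquad W_\infty=\max_k|x_k-y_k|.
\]
The main theorem of \citet{Rai} states that, on the cube, $W_1(\mu(\Xn),\mu(\Dn))=O(a^{-1/4})$ with high probability, provided $r$ is much larger than the bottleneck matching distance between $\Xn$ and $\Dn$. This bounds the displacement of an average eigenvalue. Our aim is to bound the displacement of each eigenvalue, with the right exponent.

The deterministic locations come from the operator $T$ that averages a function on the torus over balls of radius $r$. Its eigenvalues are
\[
g_\xi:=J(t_\xi),\qquad t_\xi:=2\pi r|\xi|,\qquad
J(t):=\frac1{\pi_d}\int_{|y|\le1}\cos(ty_1)\,dy\qquad(\xi\in\Z^d).
\]
Let $\gamma_1^\pm\ge\gamma_2^\pm\ge\cdots$ be the positive terms of $(\pm g_\xi)$, with multiplicity. Put $\gamma_k:=\gamma_k^+$ for $k\le\lceil n/2\rceil$ and $\gamma_k:=-\gamma^-_{n+1-k}$ for $\lceil n/2\rceil<k\le n$. Let $\mu_n$ be the empirical measure of $\gamma_1,\dots,\gamma_n$, and set
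\[
\hat k:=\min\{k,n+1-k\},\qquad \theta:=\min\Bigl\{\frac23,\frac{d+1}{2d}\Bigr\}.
\]
The letters $C,c$ denote large and small positive constants. They, and the constants implied by $\lesssim$ and $\asymp$, depend only on $d$, and also on $p$ in estimates for $W_p$.

The following is our main theorem.

\begin{thm}\label{thm:main}
Let $d\ge2$ and $C\log n\le a\le\sqrt n$. Let $1\le k\le n$; if $\Omega$ is the cube, assume also that $\hat k\ge Cnr^{1/(d+2)}$. For $s\ge0$ put $\ell:=s+\log(en/\hat k)$ and
\[
\varepsilon_k(s):=\begin{cases}
(\ell/a)^{(d+1)/(2d)},&d\ge3,\\
(\ell/a)^{3/4}+(\ell/a)^{2/3}(1+\hat kr^2)^{-1/12},&d=2.
\end{cases}
\]
Then
\[
\pr\bigl\{|\lambda_k(\Xn)-\gamma_k|>C\varepsilon_k(s)\bigr\}\le Ce^{-s}.
\]
In particular, on the torus, with probability at least $1-1/n$,
\begin{equation}\label{eq:sup}
\max_{1\le k\le n}|\lambda_k(\Xn)-\gamma_k|\le C\Bigl(\frac{\log n}{a}\Bigr)^{\theta}.
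\end{equation}
\end{thm}

The next theorem gives the consequences for Wasserstein distances and for the grid. Its first two parts show that the exponent in \eqref{eq:sup} cannot be increased for any $d\ge2$.

\begin{thm}\label{thm:wass}
Let $d\ge2$ and $C\log n\le a\le\sqrt n$.
\begin{enumerate}
\item[(i)] Let $1\le p<\infty$, with $p<12$ if $d=2$. On the torus,
\[
\Ex W_p(\mu(\Xn),\mu_n)\asymp a^{-(d+1)/(2d)}.
\]
On the cube, if also $p\ge2$, the upper bound holds with $(r/a)^{1/p}$ added.
\item[(ii)] On the torus with $d=2$, $\Ex(\lambda_n(\Xn)-\gamma_n)^2\gtrsim a^{-4/3}$.
\item[(iii)] Let $n=N^d$. On both the cube and the torus,
\[
\Ex\,\frac1n\sum_k|\lambda_k(\Xn)-\lambda_k(\Dn)|^2\lesssim a^{-(d+1)/d}.
\]
On the torus, with probability at least $1-1/n$,
\[
\max_k|\lambda_k(\Xn)-\lambda_k(\Dn)|\lesssim(\log n/a)^\theta+a^{-2/(d+1)}.
\]
For $d=2$ the right side is of order $(\log n/a)^{2/3}$.
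\end{enumerate}
\end{thm}

For the distance $W_1$ used by Rai, neither randomness nor a condition on the degree is needed.

\begin{thm}\label{thm:det}
Let $d\ge1$. For every $n$-point set $S\subset\Omega$, the $k$th largest modulus of an eigenvalue of $P(S)$ is at most $C(1+kr^d)^{-(d+1)/(2d)}$. Consequently, for any two $n$-point sets $S,S'$,
\[
W_1(\mu(S),\mu(S'))\lesssim\begin{cases}
a^{-(d+1)/(2d)},&d\ge2,\\ a^{-1}\log(2+a),&d=1.
\end{cases}
\]
\end{thm}

Thus the event $\{W_1>ta^{-1/4}\}$, whose probability Rai estimates, is empty for fixed $t>0$ and large $a$. At that accuracy $W_1$ cannot distinguish the grid from any other set. The reason is that only about $n/a$ eigenvalues are of order one. The bound \eqref{eq:sup} locates these as well.

\subsection{Related work}
The closest work after \citet{Rai} is that of \citet{HCA19,HCA22}. They extend the comparison with the grid, in the L\'evy distance and the Hilbert--Schmidt norm, to the whole connectivity regime. They also give bounds at constant degree, and observe that the limiting measure at diverging degree is a point mass. \citet{Bor} relates the spectrum at fixed $r$ to the Fourier coefficients of the kernel, and proves that a limiting measure exists at constant degree. For further results in these two regimes, see \citet{AABR} and \citet{HNO} respectively. The eigenvalues closest to $1$ are compared with those of the Laplacian by \citet{GGHS} and \citet{AV}. Their relative error bounds can be stronger than ours at that end of the spectrum. We know of no earlier estimate, valid for all eigenvalues, with an exponent above $1/2$. The value $1/2$ is a natural barrier, since the degrees have relative fluctuations of order $a^{-1/2}$.

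Several ideas in the proof are borrowed. Splitting a kernel matrix into a finite-rank part and a remainder follows \citet{KG}. \citet{Ara} uses this splitting to bound single eigenvalues for trace-class kernels, a class that excludes ours. Weighting a perturbation by a resolvent is the basis of relative perturbation theory; see \citet{JW} and \citet{Wahl}. \citet{BDH} use the noncommutative Khintchine inequality to improve on the naive norm bound for weakly disordered Schr\"odinger operators, in the same spirit as we do. The trial vector for Theorem~\ref{thm:wass}(ii) comes from second-order perturbation theory; compare the high-density expansion of \citet{MPZ}. Finally, Theorem~\ref{thm:det} uses the packing lemma much as it is used in discrepancy theory \citep{Mat}.

\section{Proof of the main theorem}
We abbreviate
\[
\alpha:=\frac{2d}{d+1},\qquad\beta:=\frac{d+1}2=\frac d\alpha,\qquad b_0:=a^{-1/\alpha}.
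\]
Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees, with negative powers of $D$ set to zero at isolated vertices. Then $P(S)$ is similar to $H:=D^{-1/2}AD^{-1/2}$. We write $\|Z\|_p$ for the unnormalized Schatten norm and $\tn Z_p:=(\Ex\|Z\|_p^p)^{1/p}$. Besides standard matrix inequalities, we use two published results.

\begin{thm}[{\citealp{Hau}; \citealp[Lemma 5.14]{Mat}}]\label{thm:pack}
Let $d>1$. Suppose that a family of subsets of an $m$-point set has $O(j^d)$ traces on any $j$ points. If $1\le\delta\le m$ is an integer and all symmetric differences of distinct members have more than $\delta$ elements, then the family has $O((m/\delta)^d)$ members.
\end{thm}

\begin{thm}[{\citealp[Corollary 7.4]{MJCFT}}]\label{thm:ros}
Let $p$ be a positive multiple of $4$, and let $Y_i$ be independent bounded Hermitian random matrices. With absolute constants,
\begin{align*}
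\tn{\textstyle\sum Y_i}_p&\lesssim\sqrt p\,\bigl\|(\textstyle\sum\Ex Y_i^2)^{1/2}\bigr\|_p+p\bigl(\sum\tn{Y_i}_p^p\bigr)^{1/p}&&\text{if all }\Ex Y_i=0,\\
\tn{\textstyle\sum Y_i}_p&\lesssim\bigl\|\textstyle\sum\Ex Y_i\bigr\|_p+p\bigl(\sum\tn{Y_i}_p^p\bigr)^{1/p}&&\text{if all }Y_i\ge0.
\end{align*}
\end{thm}

We also recall a consequence of the Chernoff bound. If $Y$ is a sum of independent variables with values in $[0,h]$, then, with an absolute constant,
\begin{equation}\label{eq:chern}
(\Ex Y^p)^{1/p}\lesssim\Ex Y+ph\qquad(p\ge1).
\end{equation}

We start with the deterministic statements, since the main proof uses them.

\begin{proof}[Proof of Theorem \ref{thm:det}]
Cut $\Omega$ into $\lceil\sqrt d/r\rceil^d$ congruent cubical cells. Each has diameter at most $r$ and is within distance $r$ of $O(1)$ cells. Let $n_Q$ be the number of points in the cell $Q$. A non-isolated vertex in $Q$ has degree at least $\max\{1,n_Q-1\}\ge n_Q/2$, so
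\begin{equation}\label{eq:cell}
(D^{-1})_{uu}\le2/n_Q\qquad(u\in Q).
\end{equation}

Fix an integer $h\ge1$ and write $H=D^{-1/2}(A+I)D^{-1/2}-D^{-1}$. The matrix $A+I$ has $O(r^{-d})$ nonzero blocks $Q\times Q'$. We replace each by a matrix of zeros and ones of rank $O(h)$, changing $O(n_Qh^{-1/d})$ entries in each column.

If $n_Q\le h$, no change is needed. Otherwise, note that the columns are indicators of traces of balls of radius $r$; on the torus, lift the two cells to $\R^d$. The trace of such a ball on $j$ points is determined by the signs of $j$ quadratic polynomials in its centre, so there are $O(j^d)$ traces. For $d\ge2$, take a maximal family of columns that pairwise differ in more than $\lfloor n_Qh^{-1/d}\rfloor$ entries. It has $O(h)$ members by Theorem~\ref{thm:pack}, and we replace each column by a nearest member. For $d=1$ the columns are intervals, and we round their endpoints to $O(h)$ equally spaced quantiles of $S\cap Q$.

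By \eqref{eq:cell}, each replacement changes the corresponding block of $H$ by $O(h^{-1/d})$ in squared Frobenius norm. In $D^{-1}$ we delete the blocks with $n_Q>h$, at a cost of at most $4/h$ each. So $H$ is within squared Frobenius distance $Cr^{-d}h^{-1/d}$ of a matrix of rank at most $m:=\lceil Chr^{-d}\rceil$. Its singular values $s_k$ therefore satisfy
\[
ms_{2m}^2\le\sum_{k>m}s_k^2\lesssim r^{-d}h^{-1/d},
\]
that is, $s_{2m}\lesssim h^{-1/\alpha}$. Since $h$ is arbitrary and $s_1\le1$, we get $s_k\lesssim(1+kr^d)^{-1/\alpha}$. Averaging over $k$ bounds $W_1(\mu(S),\delta_0)$, and the triangle inequality completes the proof.
\end{proof}

If $k\le\lceil n/2\rceil$ and the $k$th largest eigenvalue of $\pm H$ is negative, then at least $n/2$ eigenvalues are at least as large in modulus. Hence
\begin{equation}\label{eq:middle}
\text{for $k\le\lceil n/2\rceil$, the $k$th largest eigenvalue of $\pm H$ is at least $-Cb_0$.}
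\end{equation}

\begin{lem}\label{lem:bdry}
Let $H$ and $H'$ be the matrices of the same set $S$ in the torus and in the cube. The numbers of their eigenvalues in any half-line differ by at most the number of points within distance $r$ of the boundary. For $2\le p<\infty$, their spectral measures satisfy $W_p\lesssim(r/a)^{1/p}$.
\end{lem}
\begin{proof}
The principal submatrices on the remaining points coincide, so interlacing gives the first claim. The difference $H-H'$ has $O(r^{1-d})$ nonzero blocks, each of Frobenius norm $O(1)$ by \eqref{eq:cell}. Its operator norm is at most $2$. Thus $\|H-H'\|_p^p\lesssim r^{1-d}\asymp nr/a$, and Lidskii's inequality gives the second claim.
\end{proof}

Call a Hermitian matrix \textbf{$(t,m)$-small} if at most $m$ of its eigenvalues exceed $t$ in modulus. Equivalently, it is the sum of two Hermitian matrices, one of norm at most $t$ and one of rank at most $m$. Both parameters add when matrices are added. Let $n_+(Z)$ be the number of positive eigenvalues of $Z$. The next lemma counts eigenvalues above a level $E$ without assuming positivity or a spectral gap.

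\begin{lem}\label{lem:inertia}
Let $\Lambda=\diag(l_\xi)$ be real and invertible, let $0<\eta\le E$, and put
\[
M:=\diag\bigl((|l_\xi-E|+\eta)/|l_\xi|\bigr).
\]
If $\Psi$ is a rectangular matrix and $M^{-1/2}(\Psi\Psi^*-I)M^{-1/2}$ is $(1/2,m)$-small, then
\[
\#\{\xi:l_\xi>E+\eta\}-m\le n_+(\Psi^*\Lambda\Psi-EI)\le\#\{\xi:l_\xi>E-\eta\}+m.
\]
\end{lem}
\begin{proof}
Computing the inertia of $\left(\begin{smallmatrix}-EI&\Psi^*\\ \Psi&-\Lambda^{-1}\end{smallmatrix}\right)$ through each of its two Schur complements gives
\[
n_+(\Psi^*\Lambda\Psi-EI)+\#\{\xi:l_\xi<0\}=n_+(\Psi\Psi^*-E\Lambda^{-1}).
\]
After a perturbation of rank at most $m$, the matrix on the right lies between the two diagonal matrices $I-E\Lambda^{-1}\pm M/2$. Their entries are
\[
\frac{1}{|l_\xi|}\Bigl(\operatorname{sgn}(l_\xi)(l_\xi-E)\pm\frac{|l_\xi-E|+\eta}2\Bigr).
\]
If $l_\xi<0$, both entries are positive, because $|l_\xi-E|>\eta$. If $l_\xi>0$, the entry is positive exactly when $l_\xi>E\mp\eta$. The lemma follows from the monotonicity of $n_+$.
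\end{proof}

We now turn to $\Xn=\{X_1,\dots,X_n\}$ on the torus, with $d\ge2$ and $C\log n\le a\le\sqrt n$. These assumptions force $n$ and $a$ to be large, and they give
\begin{equation}\label{eq:r}
r\lesssim n^{-1/(2d)}\le a^{-1/d}.
\end{equation}
Fix a positive multiple $q$ of $8$ with $q\le ca$, and set
\[
K:=(a/q)^{1/d},\qquad b:=K^{-\beta}=(q/a)^{1/\alpha},\qquad m_0:=ne^{-q}.
\]
Two applications of Markov's inequality show that, for Hermitian $Z$,
\begin{equation}\label{eq:markov}
\tn Z_q\le tn^{1/q}\quad\Longrightarrow\quad\pr\{Z\text{ is }(e^2t,m_0)\text{-small}\}\ge1-e^{-q}.
\end{equation}

Write $e_\xi(x):=e^{2\pi i\xi\cdot x}$. Let $\kappa$ be $n/a$ times the indicator of the ball of radius $r$ about $0$; its Fourier coefficients are the $g_\xi$. Split it at frequency $K$:
\[
\Xi:=\{\xi:t_\xi\le K,\ g_\xi\ne0\},\qquad\kappa_0:=\sum_{\xi\in\Xi}g_\xi e_\xi,\qquad\kappa_1:=\kappa-\kappa_0.
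\]
We have $|J(t)|\lesssim(1+t)^{-\beta}$, and $\#\{\xi:t_\xi\le t\}\lesssim(t/r)^d$ for $t\ge1$. As $(K/r)^d\asymp n/q$, it follows that $|\Xi|\lesssim n$ and, by dyadic summation,
\begin{equation}\label{eq:sums}
\sum_{\xi\in\Xi}|g_\xi|\lesssim\frac{nb}q,\qquad
\sup_{\xi\notin\Xi}|g_\xi|\lesssim b,\qquad
\sum_{\xi\notin\Xi}g_\xi^2\lesssim\frac{nb^2}q,\qquad
\sup|\kappa_1|\lesssim\frac{nb}q.
\end{equation}
The last estimate follows from the first and from $q/a\le b$.

Let $\varphi(x):=(e_\xi(x))_{\xi\in\Xi}$, and let $\Phi$ have columns $n^{-1/2}\varphi(X_i)$. Let $B$ have entries $\kappa_1(X_i-X_j)/n$ off the diagonal and zeros on it. Then
\begin{equation}\label{eq:split}
A/a=\Phi^*\diag(g_\xi)_{\xi\in\Xi}\Phi+B-n^{-1}\kappa_0(0)I.
\end{equation}
We shall twice use the standard decoupling identity
\begin{equation}\label{eq:dec}
\sum_{i\ne j}Y_{ij}=4\cdot2^{-n}\sum_{V\subset\{1,\dots,n\}}\ \sum_{i\in V,\,j\notin V}Y_{ij}.
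\end{equation}

\begin{lem}\label{lem:high}
$\tn B_q\lesssim bn^{1/q}$.
\end{lem}
\begin{proof}
By \eqref{eq:dec} it suffices to bound the block $B_V$ whose rows are the vectors $v_i:=(\kappa_1(X_i-X_j)/n)_{j\notin V}$, $i\in V$. Given $(X_j)_{j\notin V}$, these rows are independent. By Parseval's identity, the conditional mean of $\sum_{i\in V}v_iv_i^*$ is $(|V|/n)G$, where $G$ is the Gram matrix of the vectors
\[
y_j:=n^{-1/2}(g_\xi e_\xi(X_j))_{\xi\notin\Xi},\qquad j\notin V.
\]
Put $p:=q/2$. The second inequality of Theorem~\ref{thm:ros}, applied conditionally, gives
\[
\tn{B_V}_q^2=\tn{\textstyle\sum_{i\in V}v_iv_i^*}_p\lesssim\tn G_p+qn^{1/p}\max_i(\Ex|v_i|^{2p})^{1/p}.
\]
Given $X_i$, the variable $|v_i|^2$ is a sum of independent terms. By \eqref{eq:sums}, each is $O(b^2/q^2)$ and their total mean is $O(b^2/q)$. By \eqref{eq:chern}, the last term of the display is therefore $O(b^2n^{1/p})$.

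The matrix $G$ has the same nonzero eigenvalues as $\sum_jy_jy_j^*$. Here $|y_j|^2\lesssim b^2/q$ and $\sum_j\Ex y_jy_j^*\le\diag(g_\xi^2)_{\xi\notin\Xi}$. Apply the same inequality to finitely many coordinates and pass to the limit. Using \eqref{eq:sums} again,
\[
\tn G_p\lesssim\Bigl(\sum_{\xi\notin\Xi}|g_\xi|^{2p}\Bigr)^{1/p}+b^2n^{1/p}\lesssim b^2n^{1/p}.\qedhere
\]
\end{proof}

For the low frequencies, fix a sign $\sigma=\pm$ and numbers $E,\eta$ such that
\begin{equation}\label{eq:adm}
2\eta\le E\le2,\qquad\eta\ge C_1\bigl(b+[d=2]\,b^{8/9}E^{1/9}\bigr).
\end{equation}
Here $[\,\cdot\,]$ is an indicator, and $C_1$ is a large constant on which the implied constants in the next two lemmas do not depend. Let $\Lambda:=\diag(\sigma g_\xi)_{\xi\in\Xi}$, define $M$ as in Lemma~\ref{lem:inertia}, and put
\[
\omega:=\tr M^{-1},\qquad\tau^2:=\frac{q\omega E}{n\eta}.
\]
Since $|g_\xi|\le|\sigma g_\xi-E|+E$, we have $M^{-1}\le(E/\eta)I$.

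\begin{lem}\label{lem:tau}
$\tau^2\lesssim1/C_1$.
\end{lem}
\begin{proof}
A frequency with $|g_\xi|\le E/2$ contributes at most $2|g_\xi|/E$ to $\omega$. There are $O(r^{-d}E^{-\alpha})$ other frequencies, and each contributes at most $1+E/(|\sigma g_\xi-E|+\eta)$. Group these according to the dyadic size $u\ge\eta/E$ of $(|\sigma g_\xi-E|+\eta)/E$. By \eqref{eq:sums} and Lemma~\ref{lem:level}(i),
\[
\omega\lesssim\frac{nb}{qE}+r^{-d}E^{-\alpha}\Bigl(\sqrt{E/\eta}+rE/\eta\Bigr).
\]
Since $qr^{-d}/n\asymp b^\alpha$, this gives
\[
\tau^2\lesssim\frac b\eta+\Bigl(\frac bE\Bigr)^{\alpha}\Bigl(\frac E\eta\Bigr)^{3/2}+\frac{rb^\alpha E^{2-\alpha}}{\eta^2}.
\]
For $d\ge3$ we have $\alpha\ge3/2$ and $b\le E$, so the middle term is at most $(b/\eta)^{3/2}$. For $d=2$ it equals $(b^{8/9}E^{1/9}/\eta)^{3/2}$. By \eqref{eq:r}, $r\lesssim(q/a)^{1/d}=b^{2-\alpha}$, so the last term is $O((b/\eta)^2)$. Now use \eqref{eq:adm}.
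\end{proof}

Let $\Delta=\diag(\Delta_i):=D/a$ and $\Psi:=\Phi\Delta^{-1/2}$.

\begin{lem}\label{lem:low}
If $C_1$ is large enough, then with probability at least $1-Ce^{-q}$ all $\Delta_i\ge1/2$ and the matrix $Z:=M^{-1/2}(\Psi\Psi^*-I)M^{-1/2}$ is $(1/2,4m_0)$-small.
\end{lem}
\begin{proof}
Each degree is binomial with parameters $n-1$ and $a/n$. So all $\Delta_i\ge1/2$, except with probability $ne^{-c'a}\le e^{-q}$. Put
\[
w_i:=\frac1n\sum_{j\ne i}\bigl(\kappa(X_i-X_j)-1\bigr)=\Delta_i-1+\frac1n.
\]
When $\Delta_i>0$ we have $1/\Delta_i=1-w_i+z_i$, where $z_i:=1/n+(\Delta_i-1)^2/\Delta_i\ge0$. Let $U(x):=M^{-1/2}\varphi(x)\varphi(x)^*M^{-1/2}$. This is a positive semidefinite matrix of rank one, with trace $\omega$ and mean $M^{-1}$. When all $\Delta_i>0$, we have $Z=Z_1-Z_2+Z_3$ with
\[
Z_1:=\frac1n\sum_iU(X_i)-M^{-1},\quad Z_2:=\frac1n\sum_iw_iU(X_i),\quad Z_3:=\frac1n\sum_iz_iU(X_i).
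\]

\emph{The term $Z_1$.} For a set $V$ of indices and a bounded real function $f$, put
\[
Z(V,f):=\frac1n\sum_{i\in V}\Bigl(f(X_i)U(X_i)-\int fU\Bigr).
\]
Suppose that $|f|\le1$. As $U^2=\omega U$, the variances of the summands add up to at most $(\omega/n)M^{-1}\le(\tau^2/q)I$. Each summand has trace norm at most $2\omega/n\le2\tau^2/q$. Since $|\Xi|\lesssim n$ and $\tau\le1$, Theorem~\ref{thm:ros} and homogeneity give, for all bounded $f$,
\begin{equation}\label{eq:Zf}
\tn{Z(V,f)}_q\lesssim\tau n^{1/q}\sup|f|.
\end{equation}
In particular $\tn{Z_1}_q\lesssim\tau n^{1/q}$.

\emph{The term $Z_2$.} Put $w_V(x):=n^{-1}\sum_{j\notin V}(\kappa(x-X_j)-1)$. By \eqref{eq:dec}, $Z_2$ is four times the average over $V$ of
\[
\frac1n\sum_{i\in V}w_V(X_i)U(X_i)=Z(V,w_V)+\frac{|V|}n\int w_VU.
\]
With the cells used earlier, $\sup|w_V|\lesssim1+\max_Qn_Q/a$. There are $O(n)$ cells, and $\Ex n_Q\lesssim a$. So \eqref{eq:chern}, with exponent $q+\log n\lesssim a$, shows that $\sup|w_V|$ has $L^q$ norm $O(1)$. Conditioning on $(X_j)_{j\notin V}$ in \eqref{eq:Zf}, we get $\tn{Z(V,w_V)}_q\lesssim\tau n^{1/q}$. Moreover,
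\[
\int w_VU=\int\kappa(y)\Bigl[\frac1n\sum_{j\notin V}\bigl(U(X_j+y)-M^{-1}\bigr)\Bigr]dy.
\]
For each $y$ the bracket has the law of $Z(V^c,1)$, and $\kappa$ is a probability density. By Minkowski's inequality and \eqref{eq:Zf}, this term obeys the same bound. Hence $\tn{Z_2}_q\lesssim\tau n^{1/q}$. By \eqref{eq:markov}, both $Z_1$ and $Z_2$ are $(C\tau,m_0)$-small, except with probability $2e^{-q}$.

\emph{The term $Z_3$.} Call $i$ bad if $|w_i|>C\sqrt{q/a}$. By Bernstein's inequality this has probability at most $e^{-2q}$. So, except with probability $e^{-q}$, there are at most $m_0$ bad indices, and they contribute rank at most $m_0$ to $Z_3$. The other indices have $z_i\lesssim q/a\le b$. Their contribution lies between $0$ and $Cb(Z_1+M^{-1})$. Since $Z_1$ is $(C\tau,m_0)$-small and $M^{-1}\le(2/\eta)I$, this contribution is $(Cb/\eta,m_0)$-small.

Altogether $Z$ is $(C\tau+Cb/\eta,4m_0)$-small. By Lemma~\ref{lem:tau} and \eqref{eq:adm}, the first parameter is at most $1/2$ when $C_1$ is large.
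\end{proof}

Let $F(E)$ be the number of eigenvalues of $\sigma H$ above $E$, and let $\Gamma(E):=\#\{\xi\in\Z^d:\sigma g_\xi>E\}$.

\begin{prop}\label{prop:count}
Assume \eqref{eq:adm} with $C_1$ large. With probability at least $1-Ce^{-q}$,
\begin{equation}\label{eq:count}
F(E+\eta)\le\Gamma(E-\eta)+m,\qquad F(E-\eta)\ge\Gamma(E+\eta)-m,
\end{equation}
where $m:=\lfloor5m_0\rfloor$. The same holds on the cube with $m:=\lfloor5m_0\rfloor+\lfloor4dnr\rfloor$.
\end{prop}
\begin{proof}
By \eqref{eq:split},
\[
\sigma H=\Psi^*\Lambda\Psi+\sigma\Delta^{-1/2}\bigl(B-n^{-1}\kappa_0(0)I\bigr)\Delta^{-1/2}.
\]
With the stated probability, the event of Lemma~\ref{lem:low} holds and, by Lemma~\ref{lem:high} and \eqref{eq:markov}, $B$ is $(Cb,m_0)$-small. Since $|\kappa_0(0)|\lesssim nb$ and $\Delta\ge I/2$, the second term is then $(\eta,m_0)$-small. Therefore
\[
F(E+\eta)-m_0\le n_+(\Psi^*\Lambda\Psi-EI)\le F(E-\eta)+m_0.
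\]
Apply Lemma~\ref{lem:inertia}. Frequencies outside $\Xi$ have $|g_\xi|\le Cb\le E-\eta$, so they do not contribute to $\Gamma(E\pm\eta)$. As all counts are integers, \eqref{eq:count} follows.

For the cube, use Lemma~\ref{lem:bdry}. More than $4dnr$ points lie within $r$ of the boundary with probability at most $e^{-c'nr}\le e^{-q}$, since $nr\ge a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to fix $\sigma$ and $k\le\lceil n/2\rceil$, and to compare the $k$th largest eigenvalue $\lambda$ of $\sigma H$ with $\gamma:=\gamma_k^\sigma$. Put $x:=k/n$. With large constants $C_0$ and $C_2$, let $q$ be the least multiple of $8$ with $q\ge C_0\ell$, and let
\[
\eta:=C_2\bigl(b+[d=2]\,b^{8/9}\gamma^{1/9}\bigr).
\]
By Lemma~\ref{lem:space}(i), $\eta\lesssim\varepsilon_k(s)$. We may assume $q\le ca$ and $\eta\le1/5$, since otherwise $\varepsilon_k(s)\gtrsim1$ and there is nothing to prove.

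Let $m$ be as in Proposition~\ref{prop:count}. We claim that $m<k$ and
\begin{equation}\label{eq:shift}
\gamma^\sigma_{k-m}-3\eta\le\gamma\le\gamma^\sigma_{k+m}+3\eta.
\end{equation}
This is trivial if $m=0$. Otherwise, since $b_0\le\eta$, it is enough to check the hypotheses $m\le cnx^{d+2}$ and $x\ge Cr$ of Lemma~\ref{lem:space}(ii). For $C_0$ large,
\[
5m_0\le5n(x/e)^{C_0}\le\tfrac12cnx^{d+2}.
\]
On the cube, the assumption on $\hat k$ gives both $4dnr\le\frac12cnx^{d+2}$ and $x\ge Cr$. On the torus, $m\ge1$ implies $e^q\le5n$. Then $x\ge e^{-q/C_0}\ge(5n)^{-1/C_0}\ge Cr$, by \eqref{eq:r} and $C_0\ge4d$. This proves the claim.

Every $E\in[2\eta,\gamma+5\eta]$ satisfies \eqref{eq:adm} if $C_2$ is large, because
\[
b+[d=2]\,b^{8/9}E^{1/9}\le\eta/C_2+(\eta/C_2)^{8/9}(5\eta)^{1/9}.
\]
We use \eqref{eq:count} at no more than two such values. The exceptional probability is at most $Ce^{-q}\le Ce^{-s}$.

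First take $E=\gamma^\sigma_{k-m}+2\eta$. Then $\Gamma(E-\eta)<k-m$, so $F(E+\eta)<k$ and $\lambda\le\gamma+6\eta$. Next, if $\gamma^\sigma_{k+m}\ge4\eta$, take $E=\gamma^\sigma_{k+m}-2\eta$. Then $\Gamma(E+\eta)\ge k+m$, so $F(E-\eta)\ge k$ and $\lambda\ge\gamma-6\eta$. If instead $\gamma^\sigma_{k+m}<4\eta$, then $\gamma\le7\eta$ by \eqref{eq:shift}, and \eqref{eq:middle} gives $\lambda\ge\gamma-C\eta$.

This proves the tail bound. To obtain \eqref{eq:sup}, take $s=3\log n$ and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wass}]
Write $\lambda_k=\lambda_k(\Xn)$.

(i) Work on the torus, and let $\delta_p:=(\Ex\,n^{-1}\sum_k|\lambda_k-\gamma_k|^p)^{1/p}$. With $x=\hat k/n$, we have
\begin{equation}\label{eq:eps}
\varepsilon_k(s)\lesssim(1+s)\,b_0\log(e/x)\,x^{-[d=2]/12}.
\end{equation}
Integrating the tail bound of Theorem~\ref{thm:main} and averaging over $k$ gives $\delta_p\lesssim b_0$ in the stated range of $p$. This proves the upper bound on the torus, and Lemma~\ref{lem:bdry} transfers it to the cube.

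For the lower bound we compare second moments. Given that two vertices are adjacent, each has expected degree at most $a+1$. Since $(u,v)\mapsto1/(uv)$ is convex,
\[
\Ex\sum_k\lambda_k^2=\Ex\sum_{i\ne j}H_{ij}^2\ge\frac{(n-1)a}{(a+1)^2}\ge\frac na-\frac{3n}{a^2}.
\]
On the other hand $\sum_\xi g_\xi^2=n/a$, and the list $(\gamma_k)$ omits $\gamma^+_{n+1},\dots,\gamma^+_{2n}$. By Lemma~\ref{lem:space}(i), $\sum_k\gamma_k^2\le n/a-cnb_0^2$. As $b_0^2=a^{-1-1/d}$ is much larger than $a^{-2}$, H\"older's inequality gives
\[
b_0^2\lesssim\Ex\frac1n\sum_k(\lambda_k^2-\gamma_k^2)
\le\delta_5\Bigl(\Ex\frac1n\sum_k(|\lambda_k|+|\gamma_k|)^{5/4}\Bigr)^{4/5}\lesssim\delta_5b_0.
\]
The last step uses Theorem~\ref{thm:det}, Lemma~\ref{lem:space}(i) and $5/4<\alpha$. By Cauchy--Schwarz, $\delta_5^{10}\le\delta_1\delta_9^9$, and we know that $\delta_9\lesssim b_0$. Hence $\Ex W_p\ge\Ex W_1=\delta_1\gtrsim b_0$.

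(ii) Choose $\zeta\in\Z^2$ with $g_\zeta=\gamma_n=:-\gamma$. Then $\zeta\ne0$ and $\gamma\gtrsim1$. Let $t_*>0$ be a point where $J$ attains its minimum. Put $\eta:=a^{-2/3}$ and
\[
\Sigma:=\{\xi\in\Z^2:|t_\xi-t_*|\le\sqrt\eta,\ \xi\cdot\zeta\le0\}.
\]
By \eqref{eq:r}, $\sqrt\eta/r$ is large, so $u:=|\Sigma|/n\asymp\sqrt\eta/a=\eta^2$. For $\xi\in\Sigma$ we have $0\le g_\xi+\gamma\le\eta$, because $|J''|\le1$. We also have $g_{\xi-\zeta}\le1-c$, because $t_{\xi-\zeta}\ge t_\xi\ge t_*/2$.

Let $h:=c'/\eta$ with $c'$ small, and define a trial vector by
\[
\psi(x,y):=\frac hn\sum_{\xi\in\Sigma}e_\xi(x-y)e_\zeta(y),\qquad
f_i:=e_\zeta(X_i)+\sum_{l\ne i}\psi(X_i,X_l).
\]
Then $|\psi|\le hu$, and $\int\psi(x,y)\,dy=0$ since $\zeta\notin\Sigma$. Put
\[
\mathcal Q:=\frac1{n^2}\sum_{i\ne j}\kappa(X_i-X_j)\bigl(\operatorname{Re}\bar f_if_j+\gamma|f_i|^2\bigr),\qquad
Y:=\frac1n\sum_i\Delta_i|f_i|^2.
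\]
The variational principle gives $\mathcal Q\ge(\lambda_n+\gamma)Y$.

To compute the mean of the $(i,j)$ summand, condition on $X_i=x$ and $X_j=y$. Then $f_i=e_\zeta(x)+\psi(x,y)+\sum_{l\ne i,j}\psi(x,X_l)$, where the terms of the last sum are independent and centred, and similarly for $f_j$. After integration against $\kappa(x-y)$, the terms without $\psi$ give $g_\zeta+\gamma=0$. The remaining terms give
\[
\frac{n}{n-1}\Ex\mathcal Q=\frac{2h}n\sum_{\xi\in\Sigma}(g_\xi+\gamma g_{\xi-\zeta})+O(h^2u^2)+\frac{(n-2)h^2}{n^2}\sum_{\xi\in\Sigma}(g_\xi+\gamma).
\]
The first two terms are respectively linear and quadratic in $\psi(x,y)$ and $\psi(y,x)$, and the third comes from the other $n-2$ points. Since $g_\xi+\gamma g_{\xi-\zeta}\le\eta-c\gamma$, the right side is at most $hu(-c+Chu+h\eta)$. For $c'$ small, we conclude that $-\Ex\mathcal Q\gtrsim\eta$.

Given $X_i$, the sum in the definition of $f_i$ has independent centred terms of size at most $hu\lesssim1$, with total variance at most $h^2u\lesssim1$. Thus $\Ex|f_i|^8\lesssim1$. Also $\Ex\Delta_i^4\lesssim1$, and so $\Ex Y^2\lesssim1$. By Cauchy--Schwarz, $\eta\lesssim-\Ex\mathcal Q\lesssim(\Ex(\lambda_n+\gamma)^2)^{1/2}$, as required.

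(iii) On the torus, combine Lemma~\ref{lem:grid} with $\delta_2\lesssim b_0$ and with \eqref{eq:sup}. For the cube, apply Lemma~\ref{lem:bdry} to both $\Xn$ and $\Dn$, noting that $(r/a)^{1/2}\lesssim b_0$ by \eqref{eq:r}.
\end{proof}

\section{Discussion and open problems}
The two exponents in $\theta$ can be read off from the proof of Lemma~\ref{lem:tau}. The exponent $(d+1)/(2d)$ is the size of $g_\xi$ when the wavelength equals the spacing between points. The exponent $2/3$ comes from the critical points of $J$, where the density of the $g_\xi$ has an inverse square root singularity.

The order of the $W_1$ bound in Theorem~\ref{thm:det} is attained when $d\ge2$, $C\log n\le a\le\sqrt n$ and $n$ is large. Take $k=\lceil xn\rceil$ with $x$ a small constant. By Theorem~\ref{thm:main}, \eqref{eq:eps} and Lemma~\ref{lem:space}(i), $\lambda_k(\Xn)\ge b_0$ with probability at least $1/2$. On this event $W_1(\mu(\Xn),\delta_0)\ge xb_0$. A set $S'$ inside one cell spans a complete graph, and has $W_1(\mu(S'),\delta_0)=2/n$. We have not proved a matching lower bound for $W_1$ between $\mu(\Xn)$ and the grid measure.

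For $d\ge4$, the eigenvalues of the grid cannot replace the $\gamma_k$ in \eqref{eq:sup}. For an integer $j$, the radii $\sqrt j/N$ and $\sqrt{j+1/2}/N$ give the same grid graph. Near $0$, the function $J$ decreases and exceeds all its later values. So if $\xi$ is the $k$th shortest lattice vector and $t_\xi$ is comparable to a small constant, then $\gamma_k=J(t_\xi)$. This number changes by order $1/j\asymp a^{-2/d}$ between the two radii. For one of them, therefore, $|\lambda_k(\Dn)-\gamma_k|\gtrsim a^{-2/d}$, and $2/d<\theta$.

Our lower bounds do not show that the logarithm in \eqref{eq:sup} is needed. We expect that it is not, once the degree is large enough.

\begin{conj}
On the torus, if $d\ge2$ and $(\log n)^{C}\le a\le\sqrt n$, then
\[
\Ex\max_k|\lambda_k(\Xn)-\gamma_k|\lesssim a^{-\theta}.
\]
\end{conj}

We also leave open the order of $W_p$ for $d=2$ and $12\le p<\infty$, the best form of \eqref{eq:sup} for $a>\sqrt n$, and the behaviour of the extreme eigenvalues on the cube, where modes attached to the boundary may matter.

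\appendix
\section{Auxiliary lemmata}
Here $d\ge2$, $r$ is sufficiently small, $a$ is sufficiently large, and $\sigma=\pm$. The function $J$ is a constant multiple of $t^{-d/2}J_{d/2}(t)$, where $J_{d/2}$ is the Bessel function. Hence
\begin{equation}\label{eq:bessel}
J''+\frac{d+1}tJ'+J=0,\qquad J(t)=c_dt^{-\beta}\bigl(\cos(t-\beta\pi/2)+O(1/t)\bigr),
\end{equation}
and $|J|+|J'|\lesssim(1+t)^{-\beta}$. By comparison with its volume, a shell $\{\rho\le|x|\le\rho+h\}$ contains $O((\rho+h+1)^{d-1}(h+1))$ lattice points. If $h\ge C$, it contains at least $c(\rho+h)^{d-1}h$ of them.

\begin{lem}\label{lem:level}
\textup{(i)} If $0<E\le2$ and $0<u\le1/2$, then
\[
\#\{\xi:|\sigma g_\xi-E|\le uE\}\lesssim r^{-d}E^{-\alpha}(\sqrt u+r).
\]
\textup{(ii)} If $Cr\le u\le1$ and $0<(1+u)y\le\max\sigma J$, then
\[
\#\{\xi:y\le\sigma g_\xi\le(1+u)y\}\gtrsim r^{-d}y^{-\alpha}u^d.
\]
\end{lem}
\begin{proof}
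(i) The set $\mathcal A:=\{t\ge0:|\sigma J(t)-E|\le uE\}$ lies in $[0,L]$, where $L:=CE^{-1/\beta}\ge1$. Cover $[1,L]$ by $O(L)$ intervals in $[1,\infty)$ of a small constant length. Suppose that one of them contains a point $t_0\in\mathcal A$, and let $v:=|J(t_0)|+|J'(t_0)|\ge E/2$. The differential equation gives $|J'(t_0)|+|J''(t_0)|\gtrsim v$. With Gronwall's inequality, it also gives $|J''|+|J'''|\lesssim v$ on the interval. As the interval is short, either $|J'|\gtrsim E$ throughout it or $|J''|\gtrsim E$ throughout it. On $[0,1]$, the integral defining $J$ gives $|J''|\gtrsim1\gtrsim E$.

In each case, the part of $\mathcal A$ in the interval is covered by two intervals of length $O(\sqrt u)$. So the frequencies in question lie in $O(L)$ shells, each containing $O((L/r)^{d-1}(\sqrt u/r+1))$ lattice points.

(ii) Let $y':=(1+u/2)y$. Suppose first that $y$ is less than a small constant. By \eqref{eq:bessel}, with $L:=cy^{-1/\beta}$, the function $\sigma J$ takes the value $y'$ in every subinterval of $[L,2L]$ of length $2\pi$. Also $|J'|\lesssim y$ on $[L,2L]$. So there are at least $cL$ disjoint subintervals of length $cu$ that $\sigma J$ maps into $[y,(1+u)y]$. The corresponding shells contain at least $c(L/r)^du$ lattice points in total.

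If $y\gtrsim1$, choose one $t$ with $\sigma J(t)=y'$. Since $|J'|\le1$, the interval $[t,t+uy/2]$ is mapped into $[y,(1+u)y]$. Its shell contains at least $c(u/r)^d$ lattice points.
\end{proof}

\begin{lem}\label{lem:space}
\textup{(i)} $\gamma_k^\sigma\asymp(1+kr^d)^{-1/\alpha}$ for all $k\ge1$.

\textup{(ii)} If $Cr\le x:=k/n\le1$ and $0\le m\le cnx^{d+2}$, then $m<k$ and
\[
\gamma^\sigma_{k-m}-3b_0\le\gamma_k^\sigma\le\gamma^\sigma_{k+m}+3b_0.
\]
\end{lem}
\begin{proof}
The upper bound in (i) follows from the decay of $J$. The lower bound follows from Lemma~\ref{lem:level}(ii) with $u=1$ and $y=c(1+kr^d)^{-1/\alpha}$.

For (ii), note that $m\le ck$ and that $\gamma:=\gamma_k^\sigma\lesssim b_0/x$. Suppose that $b_0\le y\le\gamma+b_0$ and $y+b_0\le\max\sigma J$. Apply Lemma~\ref{lem:level}(ii) with $u=b_0/y\gtrsim x$. The number of values $\sigma g_\xi$ in $[y,y+b_0]$ is at least
\[
cr^{-d}(b_0/x)^{-\alpha}x^d\gtrsim nx^{d+2},
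\]
and hence at least $m$. The choice $y=\gamma+b_0$ gives $\gamma^\sigma_{k-m}\le\gamma+2b_0$; when this choice is not allowed, the same inequality is trivial. The choice $y=\gamma-2b_0$ gives $\gamma^\sigma_{k+m}\ge\gamma-2b_0$; when it is not allowed, $\gamma<3b_0$.
\end{proof}

\begin{lem}\label{lem:grid}
On the torus, $W_2(\mu(\Dn),\mu_n)\lesssim b_0$ and $W_\infty(\mu(\Dn),\mu_n)\lesssim a^{-2/(d+1)}$.
\end{lem}
\begin{proof}
Let $R:=rN\asymp a^{1/d}$. The grid graph is regular of degree $a(1+O(1/R))$, so
\[
\|P(\Dn)-(A+I)/a\|_2^2\lesssim n/(aR^2)+n/a^2\lesssim nb_0^2.
\]
Regard these matrices as operators on $L^2$ of the torus, acting on functions that are constant on the grid cubes and vanishing on the orthogonal complement. Then $(A+I)/a$ has kernel $\kappa(x'-y')$, where $x'$ is $x$ rounded down to the grid. This differs from the kernel $\kappa(x-y)$ of $T$ only when $|x-y|=r+O(1/N)$. Hence
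\[
\|(A+I)/a-T\|_2^2\lesssim r^{-2d}r^{d-1}/N\lesssim nb_0^2.
\]
By the Hoffman--Wielandt inequality for Hilbert--Schmidt operators \citep[see][]{KG}, the ordered positive eigenvalues of $\sigma P(\Dn)$, padded with zeros, are within $\ell^2$ distance $C\sqrt n\,b_0$ of $(\gamma_k^\sigma)$. Together with \eqref{eq:middle}, this proves the first claim.

For the second we use the classical smoothing argument for lattice points \citep{Hla}. The eigenvalues of $A+I$ are $\Theta(\xi/N)$, where
\[
\Theta(z):=\sum_{m\in\Z^d,\,|m|\le R}e^{2\pi iz\cdot m},\qquad z=\xi/N\in[-1/2,1/2)^d.
\]
Let $\chi_R$ be the indicator of the ball of radius $R$, convolved with a standard mollifier supported in the ball of radius $h\le1$. By Poisson summation and the decay of $J$,
\[
\sum_m\chi_R(m)e^{2\pi iz\cdot m}=aJ(2\pi R|z|)+O\bigl(R^{d-1}h+(R/h)^{(d-1)/2}\bigr).
\]
Indeed, the mollifier multiplies the main term by $1+O(h|z|)$, and the other terms add up to $O(R^{(d-1)/2}\sum_{l\ne0}|l|^{-\beta}(1+h|l|)^{-d})$. Replacing $\chi_R$ by the sharp indicator changes the sum by at most $\sum_m(\chi_{R+2h}-\chi_{R-2h})(m)$. By the same formula at $z=0$, this is of the order of the error term. Taking $h=R^{-(d-1)/(d+1)}$, we find that the eigenvalues of $P(\Dn)$ are
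\[
\frac{\Theta(\xi/N)-1}{\Theta(0)-1}=g_\xi+O(a^{-2/(d+1)}).
\]
Every frequency outside $N[-1/2,1/2)^d$ has $|g_\xi|\lesssim b_0$. By Lemma~\ref{lem:space}(i), the $n$ values $g_\xi$ inside, once sorted, therefore differ from $(\gamma_k)$ by $O(b_0)$. Finally, $b_0\le a^{-2/(d+1)}$.
\end{proof}

\end{document}
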